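# The exact stability condition for the M/G/1 retrial queue with randomized exponential backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single server retrial queue with Poisson arrivals, started empty, in which the $k$th retrial time of a customer is $b^{k-1}$ times an independent copy of a random variable $r$. Here $b>1$, and $r$ has a density of bounded variation and finite moments of all orders. For i.i.d. service times $\sigma$ and load $\rho$, we prove that the mean return time to the empty state is finite if and only if
$$b\rho<1\qquad\text{and}\qquad \mathbb E\,\sigma^{\,1+\log b/\log(1/\rho)}<\infty .$$
Otherwise the orbit size tends to infinity in probability. When the system is stable and $r$ is exponential, we obtain the mean orbit size in closed form. For stationary ergodic service times and $1/b<\rho<1$, every customer is served, yet the orbit grows at least as a power of time.

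## Introduction

In a retrial queue, a customer who finds the server busy joins an orbit and tries again later. The first question about such a system is how much load it can carry. The theory mostly answers it for customers whose successive retrial times are identically distributed. Computer and communication systems commonly use a different rule, *exponential backoff*: the retrial time is randomized, and its scale is multiplied by a factor $b>1$ after each failure. The usual stability argument, that a large orbit leaves the server little time to idle, is then unavailable. An orbit can be arbitrarily large and almost silent.

This paper determines the stability region of the M/G/1 retrial queue under this rule. Without backoff, the expected condition is $\rho<1$. Altman and Borovkov (1997) studied stability for exponential retrial times and stationary ergodic service times. He, Li and Zhao (2000) proved the condition for phase-type service and retrial times. Kernane (2008), which is our starting point, states it for general i.i.d. retrial times and stationary ergodic service times. See Phung-Duc (2019) for a survey.

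Backoff has mainly been studied on channels with collisions. With Poisson arrivals, Aldous (1987) proved that binary exponential backoff is unstable at every arrival rate, and Goldberg and Lapinskas (2026) extended this to all backoff protocols. For finitely many stations, see Håstad, Leighton and Rogoff (1996). If attempts are assumed to fail independently, the mean delay is finite when $b$ times the failure probability is less than one (Yang and Yum, 2003; see also Kwak, Song and Miller, 2005). Combes, Mathieu and Bonald (2026) prove conditions of this type for finitely many saturated sources, in terms of the stationary laws of smaller systems. We know of no earlier exact condition for the retrial queue with backoff.

For our model, the independence assumption suggests the condition $b\rho<1$. We show that this is correct for service times with finite variance, but false in general. For $\rho<1$ put
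$$\alpha=\frac{\log(1/\rho)}{\log b}.$$
For i.i.d. service times, and any retrial law with a density of bounded variation and all moments finite, the exact condition is
$$\alpha>1\qquad\text{and}\qquad \mathbb E\sigma^{1+1/\alpha}<\infty .$$
The second requirement has a simple interpretation. A service of length $x$ leaves about $\lambda x$ customers whose retrial times are of order $x$. The unluckiest of them fails about $\log x/\log(1/\rho)$ more times, and so stays for a time of order $x^{1+1/\alpha}$. Thus the capacity of the system depends on the tail of the service time.

Our approach starts from the fact that the orbit is Poisson given the history of the server. This is an instance of the strong Markov property of Poisson processes at stopping sets (Zuyev, 1999). Aldous (1987) used a related Poisson structure for a jammed channel. A compactness argument in the spirit of fluid limits (Dai, 1995) then excludes linear growth of the orbit. The main new step is Lemma 6, a pathwise inequality that bounds the fluctuations of the busy time, over all scales, by those of a time-changed compound Poisson process. Section 1 describes the model and gives the basic estimates. Section 2 treats stationary ergodic service times. Section 3 proves the criterion and considers special cases.

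## 1. Exponential Backoff Policy

Customers arrive according to a Poisson process of rate $\lambda$ at a single server with no waiting room. The system is empty at time $0$. A customer arriving at time $u$ makes attempts at the times $u+T_k$, where
$$T_0=0,\qquad T_k=r_1+br_2+\dots+b^{k-1}r_k ,$$
until one of them finds the server free. The $r_j$ are independent copies of a positive variable $r$, independent across customers and of the arrivals. We assume throughout that $b>1$ and that

**(R)** $r$ has finite moments of all orders and a density $f$ of finite total variation $V$ on $\mathbb R$.

This covers the uniform, exponential, Erlang, hyperexponential and lognormal laws.

The $n$th service lasts $\sigma_n>0$. The sequence $\{\sigma_n\}$ is stationary, ergodic and independent of the arrivals and retrial variables. We write $\sigma$ for a generic term and assume $\rho=\lambda\mathbb E\sigma<\infty$. The $n$th service starts at $s_n$ and ends at $d_n=s_n+\sigma_n$, with $s_0=d_0=0$. Let $B(t)$ be the indicator that the server is busy, $R(t)$ the residual service time, and $Q(t)$ the orbit size.

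For a function $F$ on an interval $J$, let
$$\operatorname{rise}(F;J)=\sup\{F(t)-F(s): s\le t,\ s,t\in J\}.$$
Let $\operatorname{fall}(F;J)=\operatorname{rise}(-F;J)$, and let $\operatorname{osc}(F;J)$ be the larger of the two. Positive constants $c,C$ may change from line to line. They depend on the model and on fixed exponents, but not on time or on the sample path.

Given the path $B$, define
$$q(u,t)=\mathbb E'\prod_{k:\,u+T_k\le t}B(u+T_k),\qquad y(t)=\int_0^t q(u,t)\,du,\qquad H(t)=t-y(t),$$
where $\mathbb E'$ averages only over an independent sequence $\{T_k\}$. Thus $q(u,t)$ is the probability that a test customer arriving at $u$ has found the server busy at all its attempts up to time $t$. Since $q$ is nonincreasing in $t$,
$$y(t)-y(s)\le\int_s^t q(u,t)\,du\le t-s\qquad(0\le s\le t).\tag{1}$$
Finally, put
$$G(t)=\int_0^t(B(s)-\rho)\,ds,\qquad D(t)=G(t)+\rho y(t).$$
We set $y=G=D=0$ on $(-\infty,0)$.

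**Lemma 1.** *(a) Given the service sequence and the path of $B$ on $[0,t]$, the arrival times of the customers in orbit at time $t$ form a Poisson process of intensity $\lambda q(u,t)\,du$. In particular, $Q(t)$ is conditionally Poisson with mean $\lambda y(t)$.*

*(b) The function $H$ is continuous, nondecreasing, and constant during services. The variables $e_n=H(s_n)-H(s_{n-1})$ are i.i.d. exponential with rate $\lambda$ and independent of the service sequence. Moreover, $s_n-d_{n-1}\le e_n$, and $s_n$ is a function of $e_1,\dots,e_n,\sigma_1,\dots,\sigma_{n-1}$.*

*(c) Let $S(z)=\sum_n\sigma_n\mathbb I\{e_1+\dots+e_n\le z\}$. Each $H(t)$ is a stopping time for $S$, and*
$$D(t)=S(H(t))-\rho H(t)-R(t).\tag{2}$$

*Proof.* Fix the service sequence. The customers $(u,r_1,r_2,\dots)$ form a Poisson process of intensity $\lambda\mu$, where $\mu$ is the product of Lebesgue measure and the law of $\{r_j\}$. Let $K_t$ be the set of all possible customers with a scheduled attempt in $[0,t]\cap\bigcup_n[d_{n-1},s_n]$. Those with an attempt at any specified instant form a $\mu$-null set, so $\mu(K_t)=H(t)$. The actual customers in $K_t$ are exactly those who have started service by time $t$.

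Suppose that, given $s_1,\dots,s_n$, the customers outside $K_{s_n}$ are Poisson with the restricted intensity. This is true for $n=0$. For a point outside $K_{s_n}$, let $\varphi$ be its first attempt time in $[d_n,\infty)$. Then $s_{n+1}$ is the minimum of $\varphi$ over these customers.

The function $\Phi(t)=\mu\{\varphi\le t\}$ is finite and continuous. Because of new arrivals, it increases at least at unit rate on $[d_n,\infty)$. Also $H(t)=H(s_n)+\Phi(t)$ on $[d_n,s_{n+1}]$. Hence $e_{n+1}=\Phi(s_{n+1})$ is conditionally exponential with rate $\lambda$, determines $s_{n+1}$, and is at least $s_{n+1}-d_n$. Given $s_{n+1}$, the customers with $\varphi>s_{n+1}$ are again Poisson with the restricted intensity. This completes the induction and proves (b).

Likewise, given $s_{n+1}>t$, the customers with $\varphi>t$ are Poisson with the restricted intensity. So the customers outside $K_t$ are conditionally Poisson. Restricting to $u\le t$ gives (a).

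For (c), note that $H(s_n)\le H(t)$ if and only if $s_n\le t$. Therefore $\int_0^tB=S(H(t))-R(t)$, which is (2). The construction also shows that $S$ on $[0,z]$ determines the path of $H$ until it exceeds $z$. ∎

In the rest of this section we assume $\rho<1$. Lemmas 2–4 are deterministic statements about a measurable path $B$.

### 1.1 Time spent in orbit

Let $0\le B\le1$, let $0<\beta<1$, and let $F$ be a primitive of $B-\beta$. For $J=[s,s+mK]$,
$$-\frac Vm\operatorname{fall}(F;J)\le\int_0^K\big(B(s+mz)-\beta\big)f(z)\,dz\le\frac Vm\operatorname{rise}(F;J).\tag{3}$$
Indeed, by the coarea formula, for almost every $a>0$ the set $\{f>a\}\cap[0,K]$ is, up to a null set, a union of $n(a)$ intervals, with $\int n(a)\,da\le V$. Integrating $B-\beta$ over each interval and then over $a$ gives (3).

**Lemma 2.** *Fix $\beta,\delta\in(0,1)$. Suppose that $B$ takes values in $[0,1]$, that $x\ge1$, and that*
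$$\Big|\int_u^{u+h}(B-\beta)\Big|\le x^\delta h^{1-\delta}\qquad(0<h\le a).\tag{4}$$
*Then $q(u,u+a)\le C(x/a)^{\log(1/\beta)/\log b}$, where $C$ may depend on $\beta$ and $\delta$.*

Condition (4) holds in particular if its left side is at most $x$, because $\min(h,x)\le x^\delta h^{1-\delta}$.

*Proof.* We may assume $a\ge x$. Set $B=\beta$ after $u+a$, so that (4) holds for all $h$. Let $b^k\le x<b^{k+1}$ and $P_i=\mathbb E'\prod_{j=0}^iB(u+T_j)$.

For $i\ge k$ put $K_i=b^{\delta(i-k)/2}$. On the event $\{T_i\le K_ib^i\}$, (3) and (4) give
$$\mathbb E'\big[B(u+T_{i+1})\mathbb I\{r_{i+1}\le K_i\}\mid r_1,\dots,r_i\big]\le\beta+CK_i(x/b^i)^\delta\le\beta+C/K_i .$$
Every moment of $T_i/b^i$ is bounded in $i$. Hence, for every $N$,
$$P_{i+1}\le(\beta+C/K_i)P_i+C_NK_i^{-N}.$$
Choose $N$ with $b^{-\delta N/2}<\beta$. Since $\sum_i 1/K_i<\infty$, iteration gives $P_i\le C\beta^{i-k}$. This bound is trivially true for $i<k$ as well.

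Now let $b^l\le a<b^{l+1}$ and $c_0=1-b^{-1/2}$. If $j\le l$ and $r_i\le c_0b^{(l-i)/2}$ for all $i\le j$, then $T_j\le a$. Splitting according to the first index that violates this bound, we get
$$q(u,u+a)\le P_l+\sum_{i=1}^lP_{i-1}\,\mathbb P\big(r>c_0b^{(l-i)/2}\big)\le C\beta^{l-k}.$$
Since $b^{k-l}\le bx/a$, the lemma follows. ∎

For the lower bound, put $\varepsilon_0=\min\{1,(b-1)/(4bV)\}$.

**Lemma 3.** *Let either $p>\alpha$ and $\kappa=0$, or $p=\alpha$ and $\kappa>0$. There are $\varepsilon,c,x_0>0$ with the following property. Suppose that $x\ge x_0$, that the idle time in $[v,v+x]$ is at most $\varepsilon_0$, and that*
$$\operatorname{fall}(G;[v,v+h])\le\varepsilon h(x/h)^\kappa\qquad\text{for all }h\ge x.\tag{5}$$
*Then $q(u,v+h)\ge c(x/h)^p$ for all $h\ge x$ and all $u\in[v,v+x/2]$ with $B(u)=1$.*

*Proof.* Let $k$ be the largest integer with $b^k\,\mathbb Er/(b-1)\le x/8$. For large $x$ we have $k\ge0$, $cx\le b^k\le Cx$ and $\mathbb P(T_k>x/2)\le1/4$. The density of $T_i$, $i\ge1$, is at most $Vb^{1-i}$. So the probability that some retrial hits the idle part of $[v,v+x]$ is at most $1/4$. Thus, with probability at least $1/2$, the attempts $0,\dots,k$ all fail and occur by time $v+x$.

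For $j\ge1$ we require that $r_{k+j}\le K_j$ and that attempt $k+j$ fails. Here $K\ge1$ is a constant, $K_j=K$ if $\kappa=0$, and $K_j=Kj$ if $\kappa>0$. Under these restrictions, attempt $k+j$ occurs before $v+CK_jb^jx$. By (3) and (5), the conditional probability of the $j$th requirement, given the earlier ones, is at least
$$\rho-\mathbb Er^2/K_j^2-C\varepsilon K_jb^{-\kappa j}.$$

Choose $K$ large and then $\varepsilon$ small. If $\kappa=0$, this expression can be made at least $b^{-p}$, because $b^{-p}<\rho$. If $\kappa>0$, the subtracted terms can be made to sum over $j$ to at most $\rho/2$. In both cases the first $n$ requirements hold with conditional probability at least $b^{-pn}/2$.

Independently, $r_{k+n+1}$ exceeds a median $r_*$ of $r$ with probability $1/2$. Take the least $n\ge0$ with $r_*b^{k+n}>h$. Then $q(u,v+h)\ge b^{-pn}/8$ and $b^n\le Ch/x$. ∎

### 1.2 Growth of the orbit over long intervals

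The next lemma holds whatever the state of the orbit at the beginning of the interval.

**Lemma 4.** *For every $\varepsilon>0$ there is $\eta>0$ such that, if $L\ge1/\eta$ and $J\subset[0,\infty)$ is an interval of length at most $L$, then*
$$\operatorname{osc}(D;J)\le\eta L\quad\Longrightarrow\quad\operatorname{rise}(y;J)\le\varepsilon L .$$

*Proof.* Suppose not. Then there are paths $B_n$, numbers $L_n\to\infty$ and intervals $[t_n,t_n+\ell_n]$ with $\ell_n\le L_n$, on which $D_n$ oscillates by $o(L_n)$ and $y_n(t_n+\ell_n)-y_n(t_n)>\varepsilon L_n$. By (1), $\ell_n\ge\varepsilon L_n$.

Along a subsequence, the functions $\ell_n^{-1}\int_{t_n}^{t_n+\ell_nv}B_n$ converge uniformly on $[0,1]$ to a Lipschitz function $g(v)$ with $0\le g'\le1$. By the definition of $D$,
$$\frac{y_n(t_n+\ell_nv)-y_n(t_n)}{\ell_n}\longrightarrow z(v):=v-\frac{g(v)}\rho ,\qquad z(1)\ge\varepsilon .$$

Let $E$ be the set of $v\in(0,1)$ at which $g'(v)$ exists and is less than $1$. We claim that
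$$q_n(t_n+\ell_nv,\;t_n+\ell_nw)\to0\qquad(v\in E,\ v<w\le1).\tag{6}$$
Given $\kappa>0$, choose $h\in(0,w-v)$ such that $|g(v+h')-g(v)-g'(v)h'|\le\kappa h$ for $0\le h'\le h$. For large $n$, Lemma 2 applies to the function $(1+B_n)/2\ge B_n$, with
$$\beta=\frac{1+g'(v)}2,\qquad \delta=\frac12,\qquad a=h\ell_n,\qquad x=\kappa h\ell_n .$$
It bounds the left side of (6) by $C\kappa^{\log(1/\beta)/\log b}$, with $C$ independent of $\kappa$. This proves (6).

By (1), (6) and bounded convergence, $z(w)-z(v)\le|[v,w]\setminus E|$ for all $v<w$. Hence $z'\le0$ almost everywhere on $E$. Almost everywhere outside $E$ we have $g'=1$, so $z'=1-1/\rho<0$. Thus $z(1)\le0$, a contradiction. ∎

Let $S_n(z)=S(H(d_n)+z)-S(H(d_n))$, and define the event
$$A_n(\zeta,x)=\{\,|S_n(z)-\rho z|\le\zeta(x+z)\text{ for all }z\ge0\,\}.$$
It depends only on $(e_i,\sigma_i)_{i>n}$. Its probability does not depend on $n$. By the ergodic theorem, this probability tends to $1$ as $x\to\infty$, for every $\zeta>0$.

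**Lemma 5.** *For every $\varepsilon>0$ there are $\zeta,x_0>0$ such that, if $x\ge x_0$ and $A_n(\zeta,x)$ occurs, then for every $h\ge x$ the oscillation of $D$, the rise of $y$ and the fall of $G$ on $[d_n,d_n+h]$ are all at most $\varepsilon h$.*

*Proof.* Take $\zeta\le\rho/2$. Let $t\in[d_n,d_n+h]$ and $z=H(t)-H(d_n)$. The busy time in $[d_n,t]$ lies between $S_n(z-)$ and $S_n(z)$, where $S_n(0-)=0$. Therefore $|D(t)-D(d_n)|\le\zeta(x+z)$.

This busy time is at most $h$, so $\rho z\le h+\zeta(x+z)$, and hence $z\le3h/\rho$. The oscillation of $D$ is thus at most $8\zeta h/\rho$. Now apply Lemma 4 with $\varepsilon/2$, and use $G=D-\rho y$. ∎

## 2. Stationary Ergodic Service Times

Backoff loses no throughput at any load below one. However, full throughput does not prevent the orbit from growing.

**Theorem 1.** *Assume (R) and stationary ergodic service times. If $\rho<1$, then almost surely every customer is served, $Q(t)/t\to0$, and $t^{-1}\int_0^tB\to\rho$.*

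*If $1/b<\rho<1$, then almost surely*
$$\liminf_{t\to\infty}\frac{\log Q(t)}{\log t}\ge1-\alpha>0 .$$

*Proof.* Lemma 5 with $n=0$ shows that $D(t)$ and $y(t)$, and hence $G(t)$, are almost surely $o(t)$. So $H(t)/t\to1$. By Lemma 1(b), $d_n/n\to1/\lambda$, and therefore $Q(t)/t\to0$.

Lemma 2 with $\beta=\rho$ and $x=1+\operatorname{osc}(G;[0,t])$ gives $q(u,t)\to0$ for each $u$. The expected number of customers who arrived before $u_0$ and are in orbit at time $t$ is $\lambda\mathbb E\int_0^{u_0}q(u,t)\,du$, which tends to $0$. Thus every customer is served.

Now let $\alpha<p<1$. Take $\varepsilon$ from Lemma 3 with $\kappa=0$, and take $\zeta$ from Lemma 5 applied with $\varepsilon/2$. Fix $x\ge\max(4,2\varepsilon_0/\varepsilon)$ so large that both lemmas apply and $\mathbb P(A_0(\zeta,x))\ge3/4$. Then fix $n$ with $\mathbb P(\sigma_1+\dots+\sigma_n\ge x)\ge3/4$. Call an index $i$ *good* if
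$$e_{i+1}+\dots+e_{i+n}\le\varepsilon_0,\qquad\sigma_{i+1}+\dots+\sigma_{i+n}\ge x,\qquad A_{i+n}(\zeta,x)\text{ occurs}.$$
The first event is independent of the other two, so an index is good with positive probability. The sequence $(e_i,\sigma_i)$ is ergodic, being the product of an i.i.d. sequence and an ergodic one. So the good indices have a positive density.

If $i$ is good, the interval $[d_i,d_{i+n}]$ has length at least $x$ and contains at most $\varepsilon_0$ idle time. By Lemma 5, the fall of $G$ on $[d_i,d_i+h]$ is at most $\varepsilon_0+\varepsilon h/2\le\varepsilon h$ for $h\ge x$. Lemma 3 then gives
$$\int_{d_i}^{d_i+x/2}q(u,t)\,du\ge ct^{-p}\qquad(t\ge d_i+x).$$
Good indices at least $n$ apart give disjoint intervals. Hence, almost surely, $y(t)\ge ct^{1-p}$ for all large $t$.

By Lemma 1(a), the probabilities $\mathbb P\big(Q(j)<\lambda y(j)/2,\ y(j)\ge cj^{1-p}\big)$ are summable over the integers $j$. So $Q(j)\ge cj^{1-p}$ for all large $j$, almost surely. The number of arrivals in $[j-1,j]$ is almost surely $O(\log j)$, so the bound extends to real times. Let $p\downarrow\alpha$. ∎

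## 3. Independent Service Times

From now on the service times are i.i.d., so $S$ is a compound Poisson process. Let $\mathcal F_n$ be the $\sigma$-algebra generated by $(e_i,\sigma_i)_{i\le n}$.

The state of the system consists of the residual service time, together with the number of failures and the residual retrial time of each customer in orbit. Let $\tau$ be the first time after $s_1$ at which the system is empty. The state process regenerates at $\tau$, and we call the system *stable* if $\mathbb E\tau<\infty$.

**Theorem 2.** *Assume (R) and i.i.d. service times. The system is stable if and only if*
$$b\rho<1\qquad\text{and}\qquad\mathbb E\,\sigma^{\,1+\log b/\log(1/\rho)}<\infty .\tag{7}$$
*If (7) holds, the law of the state converges in total variation to a stationary law with a finite orbit. If (7) fails, then $Q(t)\to\infty$ in probability.*

### 3.1 Fluctuations of the busy time

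Let $\rho<1$. Fix $0<\gamma<\min(1,\alpha)$ and put $\delta=\gamma/3$. For a function $F$ and a horizon $T>0$, write $F_T(t)=F(\min(t,T))$. Define
$$X(u)=\sup_{h>0}\;h\left(\frac{\operatorname{osc}(G_T;[u,u+h])}{h}\right)^{1/\delta},\qquad I=\int_{\mathbb R}X(u)^\gamma\,du .$$
On intervals starting at $u$ and much longer than $X(u)$, within $[0,T]$, the busy fraction is close to $\rho$. With $\hat X=\max(1,X)$, Lemma 2 gives
$$q(u,t)\le C\min\Big(1,\frac{\hat X(u)}{t-u}\Big)^{\alpha}\qquad(0\le u<t\le T).\tag{8}$$
We bound $I$ in terms of the functional
$$\mathcal N(F)=\int_0^\infty L^{\gamma-1}\int_{\mathbb R}\min\Big(1,\frac{\operatorname{osc}(F;[t,t+L])}{L}\Big)^2dt\,dL .$$

**Lemma 6.** *For every path and every $T>0$, we have $I\le C\big(T+\mathcal N(D_T)\big)$.*

*Proof.* The function $G$ is $1$-Lipschitz. Hence $X\le T$ everywhere, $X=0$ on $[T,\infty)$, and $X(u)^\gamma\le T^3|u|^{\gamma-3}$ for $u<-T$. So $I<\infty$.

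*Step 1: reduction to the increases of $y$.* Suppose $\operatorname{osc}(G_T;[t,t+h])=\omega h>0$. There is $a\le\min(h,T-t)$ with $|G(t+a)-G(t)|\ge\omega h/2$, and necessarily $a\ge\omega h/2$. Then $|G(t+L)-G(t)|\ge\omega h/4$ for $L\in[a-\omega h/4,a]$. Since $(h\omega^{1/\delta})^\gamma=h^\gamma\omega^3$, it follows that
$$X(t)^\gamma\le64\int_0^{T-t}L^{\gamma-3}\,|G(t+L)-G(t)|^2\,dL\qquad(t<T).$$
From $G=D-\rho y$ and the Lipschitz bound,
$$\frac{|G(t+L)-G(t)|^2}{L^2}\le2\min\Big(1,\frac{|D(t+L)-D(t)|}L\Big)^2+\frac{2\,|y(t+L)-y(t)|}L .$$
Furthermore,
$$\int_{-\infty}^{T-L}\big(y(t+L)-y(t)\big)\,dt=\int_{T-L}^Ty(t)\,dt\ge0 .$$
So the integral of the negative part of the increment is at most that of its positive part $\iota(t,L)=(y(t+L)-y(t))^+$. Together these facts give
$$I\le C\,\mathcal N(D_T)+C\iint_{L>0,\;t+L\le T}L^{\gamma-2}\,\iota(t,L)\,dt\,dL .\tag{9}$$

*Step 2: four kinds of intervals.* Fix $p$ with $\gamma<p<\min(1,\alpha)$. Let $\kappa,\varepsilon\in(0,1)$, to be chosen below. Take $\eta$ from Lemma 4, decreased if necessary so that $\eta\le\kappa$. The constants $C$ do not depend on $\kappa$, $\varepsilon$ or $\eta$. Assign each interval $J=[t,t+L]$ in (9) to the first of the following cases that applies.

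(i) $L<1/\eta$. By (1), $\int\iota(t,L)\,dt\le LT$. The contribution to the double integral is at most $T\eta^{-\gamma}/\gamma$.

(ii) $\operatorname{osc}(D;J)>\eta L$. Since $\iota\le L$, the contribution is at most $\eta^{-2}\mathcal N(D_T)$.

(iii) $\operatorname{osc}(G;J)>\kappa L$. Lemma 4 gives $\iota\le\varepsilon L$, and the definition of $X$ gives $L\le\kappa^{-1/\delta}X(t)$. The contribution is at most $\varepsilon\kappa^{-3}I/\gamma$.

(iv) All remaining intervals. Here $\kappa L\ge1$ and $\operatorname{osc}(G;J)\le\kappa L$. For $u\in J\cap[0,T]$, Lemma 2 applies on $[u,t+L]$ both with $x=\kappa L$ and with $x=\hat X(u)$. Since $q\le1$ and $p<\alpha$, (1) yields
$$\iota(t,L)\le C\int_{J\cap[0,T]}\left(\frac{\min(\hat X(u),\kappa L)}{t+L-u}\right)^pdu .$$
Integrate first in $t$, using $p<1$, and then in $L$, using $p>\gamma$. The contribution is at most
$$C\int_0^T\!\!\int_0^\infty L^{\gamma-1-p}\min(\hat X(u),\kappa L)^p\,dL\,du\le C\kappa^{p-\gamma}(T+I).$$

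Substituting the four bounds in (9), we obtain
$$I\le C\eta^{-2}\big(T+\mathcal N(D_T)\big)+C\big(\kappa^{p-\gamma}+\varepsilon\kappa^{-3}\big)I .$$
Choose $\kappa$, and then $\varepsilon$, so that the last coefficient is at most $1/2$. As $I$ is finite, the lemma follows. ∎

**Lemma 7.** *Suppose $\mathbb E\sigma^{1+\gamma}<\infty$. For $n\ge0$ and any $\mathcal F_n$-measurable horizon $T\ge d_n$,*
$$\mathbb E[I\mid\mathcal F_n]\le C\big(T+d_n^{1+\gamma}\big).$$
*In particular, $\mathbb EI\le CT$ for every fixed $T$.*

*Proof.* By Lemma 6, it suffices to bound $\mathcal N(D_T)$. We work conditionally on $\mathcal F_n$ and put $v=d_n$. We have
$$\mathcal N(D_T)\le2\mathcal N(D_v)+2\mathcal N(D_T-D_v).$$
Since $|D|\le v$ on $[0,v]$,
$$\mathcal N(D_v)\le\int_0^\infty L^{\gamma-1}(v+L)\min(1,2v/L)^2\,dL\le Cv^{1+\gamma}.$$

For the other term, let
$$M(t)=S(H(t))-\rho H(t),\qquad\nu(L)=\mathbb E[\sigma\min(1,\sigma/L)].$$
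Consider a nonempty interval $[s,s']=[t,t+L]\cap[v,T]$. Each service that starts in $(s,s']$ is a jump of $M$. Hence, by (2),
$$\operatorname{osc}(D;[s,s'])\le2\operatorname{osc}(M;[s,s'])+R(s).$$

The stopping times $H(s)\le H(s')$ are bounded by $T$. Split the martingale $S(z)-\rho z$ into its compensated jumps of size at most $L$ and its compensated larger jumps. Apply Doob's $L^2$ inequality to the first part, and bound the second by its total variation. This gives
$$\mathbb E\min\Big(1,\frac{\operatorname{osc}(M;[s,s'])}L\Big)^2\le C\,\frac{\nu(L)}L\,\mathbb E\big[H(s')-H(s)\big].$$
The integral of $H(s')-H(s)$ over $t$ is at most $LT$.

Next, $R(s)=0$ when $t\le v$. The services that start in $(v,T]$ are jumps of $S$ in $(H(v),T]$. Therefore
$$\mathbb E\int_v^T\min(1,R(t)/L)\,dt\le\lambda T\nu(L).$$
Altogether,
$$\mathbb E\,\mathcal N(D_T-D_v)\le CT\int_0^\infty L^{\gamma-1}\nu(L)\,dL=\frac{CT\,\mathbb E\sigma^{1+\gamma}}{\gamma(1-\gamma)} .\qquad∎$$

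### 3.2 Proof of Theorem 2

Let $p_0(t)$ be the probability that the system is empty at time $t$. Each regeneration cycle begins with an exponential empty period. By the key renewal theorem,
$$\mathbb E\tau=\infty\quad\Longrightarrow\quad p_0(t)\to0 .\tag{10}$$
This includes the case $\mathbb P(\tau=\infty)>0$.

**Sufficiency.** Assume (7). Then $\alpha>1$, and we may take $\gamma=1/\alpha$ in Section 3.1. Lemma 7 gives $\mathbb EI\le CT$.

We first show that a large value of $X$ cannot be isolated. Suppose $X(u)>0$, and choose $h$ attaining at least half of the supremum that defines it. Then $h\ge X(u)/2$. For $u'\in[u-X(u)/2,u]$, the interval $[u',u'+2h]$ contains $[u,u+h]$, so $X(u')\ge2^{-1/\delta}X(u)$. Consequently
$$\int_{u-X(u)/2}^uX(u')^\gamma\,du'\ge\frac{X(u)^{1+\gamma}}{16}.\tag{11}$$

For $K\ge1$, let $\Omega$ be the set of $t\in[0,T]$ such that $\int_{t-a}^tX^\gamma\le Ka$ for all $a>0$. By the Hardy–Littlewood maximal inequality, $|[0,T]\setminus\Omega|\le CI/K$. If $t\in\Omega$ and $u<t$, then (11) gives
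$$X(u)^{1+\gamma}\le16K\big(t-u+X(u)/2\big).$$
So either $X(u)\le(16K)^\alpha$ or $t-u\ge X(u)^{1+\gamma}/(32K)$. Integrating (8) over these two cases,
$$\int_\Omega y(t)\,dt\le CK^\alpha T+C\int_{\{X>1\}}X(u)^\alpha\Big(\frac{X(u)^{1+\gamma}}{32K}\Big)^{1-\alpha}du\le CK^\alpha(T+I).$$
The last step uses the identity $\alpha+(1+\gamma)(1-\alpha)=\gamma$. Thus, for every $m>0$,
$$\mathbb E\,\big|\{t\in[0,T]:y(t)>m\}\big|\le CT\big(K^{-1}+K^\alpha/m\big).$$

Choose $K$, and then $m$, so that the right side is at most $(1-\rho)T/2$. The expected busy time in $[0,T]$ is at most $\mathbb ES(T)=\rho T$. Hence Lemma 1(a) gives, for all $T$,
$$\int_0^Tp_0(t)\,dt=\mathbb E\int_0^T(1-B(t))e^{-\lambda y(t)}\,dt\ge\tfrac12(1-\rho)e^{-\lambda m}\,T .$$
By (10), $\mathbb E\tau<\infty$. The law of $\tau$ has a density, because $\tau$ has an independent exponential summand. A regenerative process whose cycle length has a density and a finite mean converges in total variation to its stationary law (Asmussen, 2003, Chapter VI).

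**Necessity.** Assume $\mathbb E\tau<\infty$. At time $\tau$ all the work that has arrived is finished. So $\tau$ dominates the first busy period of the ordinary M/G/1 queue with the same input, and therefore $\rho<1$.

For $n\ge1$, work on the event $\mathcal E_n=\{e_1+\dots+e_n\le\varepsilon_0\}$, and put $x=d_n$. The idle time in $[0,x]$ is at most $\varepsilon_0$. The process $S_n$ is independent of $\mathcal F_n$. So Lemma 5 shows that, for every $\varepsilon>0$,
$$\mathbb P\big(\operatorname{fall}(G;[0,h])\le\varepsilon h\text{ for all }h\ge x\ \big|\ \mathcal F_n\big)\ge\tfrac34\tag{12}$$
as soon as $x$ exceeds a constant depending on $\varepsilon$.

Let $\ell$ be the length of $[s_1,d_1)\cap[0,x/2]$. If a customer who arrived during the first service is still in orbit at time $h$, then $\tau>h$. Fix $p>\alpha$. By Lemma 1(a), Lemma 3 and (12), for large $x$ and all $h\ge x$,
$$\mathbb P(\tau>h\mid\mathcal F_n)\ge\mathbb E\Big[1-e^{-\lambda\int_{s_1}^{d_1}q(u,h)\,du}\ \Big|\ \mathcal F_n\Big]\ge c\min\big(1,\ell\,(x/h)^p\big).\tag{13}$$
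Take $n=1$, so that $x\ge\sigma_1$ and $\ell\ge x/4$ for large $x$. With $h=x^{1+1/p}$ we get $\mathbb E[\tau\mid\mathcal F_1]\ge c\sigma_1^{1+1/p}$ on $\mathcal E_1$, whenever $\sigma_1$ is large. Since $\mathcal E_1$ is independent of $\sigma_1$,
$$\mathbb E\sigma^{1+1/p}<\infty .\tag{14}$$

We now use (14) to prove (13) with $p=\alpha$. Fix $0<\gamma<\min(\alpha,1/\alpha)$. Then $\mathbb E\sigma^{1+\gamma}<\infty$, so Lemma 7 applies. For $T\ge x\ge1$, let $\omega_T=\operatorname{osc}(G;[0,T])/T$. For $u\in[-T,0]$, the choice $h=2T$ gives $X(u)^\gamma\ge cT^\gamma\omega_T^3$. Therefore
$$\mathbb E[\omega_T^3\mid\mathcal F_n]\le CT^{-1-\gamma}(T+x^{1+\gamma})\le C(x/T)^\gamma .$$
For $T=2^ix$, Markov's inequality gives
$$\mathbb P\big(\omega_T>2^{-i\gamma/6}\mid\mathcal F_n\big)\le C2^{-i\gamma/2}.$$
These bounds are summable. So there is a constant $\Lambda$ such that, with conditional probability at least $3/4$,
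$$\operatorname{osc}(G;[0,h])\le2h(x/h)^{\gamma/6}\qquad\text{for all }h\ge\Lambda x .\tag{15}$$

Let $\kappa=\gamma/12$, and take $\varepsilon$ from Lemma 3 with $p=\alpha$. Increase $\Lambda$ so that $2\Lambda^{-\kappa}\le\varepsilon$. Then (15) implies (5), with $v=0$, for $h\ge\Lambda x$. For $x\le h\le\Lambda x$, apply (12) with $\varepsilon\Lambda^{-\kappa}$ in place of $\varepsilon$. It follows that (5) holds with conditional probability at least $1/2$ once $x$ exceeds a constant $x_*\ge4$. Hence (13) holds with $p=\alpha$.

The argument that gave (14) now gives $\mathbb E\sigma^{1+1/\alpha}<\infty$. Finally, choose $n$ such that $\mathcal E_n\cap\{\sigma_1+\dots+\sigma_n>x_*\}$ has positive probability. On this event $\ell>0$, and (13) bounds the conditional tail of $\tau$ below by a positive multiple of $h^{-\alpha}$. As $\mathbb E\tau<\infty$, we must have $\alpha>1$, that is, $b\rho<1$.

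**The improper limit.** Suppose (7) fails. Then $p_0(t)\to0$ by (10). If the orbit is empty at time $t$, $R(t)\le a$, and nobody arrives in $(t,t+a]$, then the system is empty at time $t+a$. So, by Lemma 1(a),
$$\mathbb P\big(y(t)\le m,\ R(t)\le a\big)\le e^{\lambda(m+a)}p_0(t+a)\to0 .$$

The elapsed part of the current service is at most $y(t)$. Thus, if $y(t)\le m$ and $R(t)>a$, a service longer than $a$ started in $[t-m,t]$. The expected number of service starts in that interval is bounded by a constant $C_m$, given by the renewal function of $\sigma$. Also, $\sigma_n$ is independent of $s_n$. Hence
$$\limsup_{t\to\infty}\mathbb P(y(t)\le m)\le C_m\,\mathbb P(\sigma>a).$$
Letting $a\to\infty$ shows that $y(t)\to\infty$ in probability. By Lemma 1(a), so does $Q(t)$. ∎

### 3.3 Growth rate above the threshold

For i.i.d. service times with a suitable moment, the exponent in Theorem 1 is exact.

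**Theorem 3.** *Assume (R), i.i.d. service times, $1/b<\rho<1$ and $\mathbb E\sigma^{1+\alpha}<\infty$. Then almost surely*
$$\frac1T\int_0^TQ(t)\,dt=T^{\,1-\alpha+o(1)}\qquad(T\to\infty).$$

*Proof.* Theorem 1 gives the lower bound. Let $0<\gamma<\alpha<1$. By (8), $q(u,t)\le C\big(\hat X(u)/(t-u)\big)^\gamma$. Lemmas 1 and 7 then give
$$\mathbb E\int_0^TQ(t)\,dt=\lambda\,\mathbb E\int_0^Ty(t)\,dt\le CT^{1-\gamma}(T+\mathbb EI)\le CT^{2-\gamma}.$$
Apply Markov's inequality and the Borel–Cantelli lemma along $T=2^j$, and let $\gamma\uparrow\alpha$. ∎

### 3.4 Exponential retrial times

**Theorem 4.** *Let $r$ be exponential with rate $\theta$, let the service times be i.i.d., and assume (7). The stationary mean orbit size, finite or infinite, is*
$$\mathbb EQ=\frac1{1-b\rho}\left(\frac{\lambda\rho}\theta+\frac{b\lambda^2\,\mathbb E\sigma^2}2\right).\tag{16}$$

*Proof.* In the stationary regime, services start at rate $\lambda$ and $\mathbb EB=\rho$. Let $Q_k$ count the customers in orbit with exactly $k$ failures. Each of them retries at rate $\theta b^{1-k}$. Equating the flows into and out of each class gives $\theta\,\mathbb EQ_1=\lambda\rho$ and $\mathbb EQ_{k+1}=b\,\mathbb E[Q_kB]$. Summing over $k$,
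$$\mathbb EQ=\lambda\rho/\theta+b\,\mathbb E[QB].\tag{17}$$

Let $\hat Q$ be the orbit size just after a typical service starts. The number of customers left behind by a departure has mean $\mathbb E\hat Q+\rho$. By level crossing, and because Poisson arrivals see time averages, this number has the stationary law of $Q+B$. So $\mathbb E\hat Q=\mathbb EQ$. Integrating the orbit size over one service gives
$$\mathbb E[QB]=\rho\,\mathbb EQ+\lambda^2\mathbb E\sigma^2/2 .\tag{18}$$
This is the first moment form of the decomposition of Fuhrmann and Cooper (1985). If $\mathbb E\sigma^2=\infty$, it gives $\mathbb EQ=\infty$. Otherwise, (16) follows from (17) and (18) once we know that $\mathbb EQ<\infty$.

To prove finiteness, let $Z=\sum_kb^{k-1}Q_k/\theta$ and
$$W=\tfrac12Q(Q-1)\,\mathbb E\sigma+QR+\tfrac12\lambda R^2 .$$
The drift of $Z$ is $\lambda B/\theta+(bB-1)Q$. The drift of $W$ is $(\rho-B)Q$, plus $\lambda\mathbb E\sigma^2/2$ times the intensity of service starts. Apply Dynkin's formula to the nonnegative process $Z+bW$, started from the empty state and stopped at the $n$th attempt, and let $n\to\infty$. The expected number of service starts in $[0,T]$ is at most $\lambda T$, so
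$$(1-b\rho)\,\mathbb E\int_0^TQ(t)\,dt\le\big(\lambda/\theta+b\lambda^2\mathbb E\sigma^2/2\big)T .$$
Fatou's lemma shows that the stationary mean is finite. ∎

Setting $b=1$ in (16) recovers the classical formula for the M/G/1 retrial queue (Falin and Templeton, 1997).

### 3.5 Finite variance and Pareto service times

If $\mathbb E\sigma^2<\infty$, the moment condition in (7) follows from $b\rho<1$. The system is then stable exactly when $\rho<1/b$.

If $\mathbb P(\sigma>x)\sim cx^{-a}$ with $1<a<2$, condition (7) becomes
$$\rho<b^{-1/(a-1)} .$$
For binary backoff the critical load is $1/2$ with finite variance, $1/4$ for $a=3/2$, and $1/32$ for $a=6/5$. If $\sigma$ has no finite moment of order greater than one, the system is unstable at every arrival rate, for every $b>1$.

**Remark 1.** Condition (7) does not involve the law of $r$. Within the class (R), neither shortening the initial retrial time nor changing the randomization enlarges the stability region.

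**Remark 2.** The density of $r$ is used in (3), so backoff without randomization is not covered. For dependent service times, Theorem 1 gives full throughput and an instability condition, but we claim no sufficient condition for stability. For unstable systems with $\rho\le1/b$, we have not determined when $\tau$ is almost surely finite.
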